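# Generic s-ID: A Complete Criterion for Removing Selection Bias under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria for causal inference from a biased sample require identification in every model with the given graph, so a single exceptional model can decide the verdict. We determine which effects are identifiable in almost every model. The setting is nonparametric: variables are continuous, latent confounding among them is arbitrary, and the probability of selection is an unknown function of some observed variables. We show that every causal graph has a *core*, outside which the constraints of the graph remove the bias without any external data. In terms of the core, we give necessary and sufficient conditions for generic identification of causal effects, both in the sampled sub-population and in the entire population. The conditions can be checked in polynomial time, and they are the same for topological and measure-theoretic genericity.

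## 1 Introduction

Hospital records, case-control studies and databases of surviving firms describe a sub-population. Writing $S=1$ for inclusion in the sample, they reveal $P(V\mid S=1)$ rather than the distribution $P(V)$ of the observed variables. We ask what such data say about the effect of treatments $X$ on outcomes $Y$.

**Identifiability in population.** Without selection, there are complete algorithms for deciding whether $P(V)$ determines $P_X(Y)$ (Shpitser and Pearl 2006; Huang and Valtorta 2006). The S-Recoverability problem asks the same of $P(V\mid S=1)$ (Bareinboim and Tian 2015). Its answer is often negative. For example, it is negative whenever the outcome directly affects selection.

**Identifiability in sub-populations.** Abouei, Mokhtarian and Kiyavash (2024a) introduced the s-ID problem, whose target is $P_X(Y\mid S=1)$, and solved it for fully observed graphs. Abouei et al. (2024b) gave a sufficient condition with latent variables.

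**Generic identifiability.** All these results concern the worst case. They do not distinguish an effect that is lost in a few degenerate models from one that is lost in an open set of models. Evans and Didelez (2015) observed that the distinction matters under selection. Selection breaks independences of the population, and there may be only one reweighting of the sample that restores them. We determine exactly how far this phenomenon reaches.

| Problem | Given | Target | Required in |
|---|---|---|---|
| ID | $P(V)$ | $P_X(Y)$ | every model |
| S-Recoverability | $P(V\mid S=1)$ | $P_X(Y)$ | every model |
| s-ID | $P(V\mid S=1)$ | $P_X(Y\mid S=1)$ | every model |
| **This paper** | $P(V\mid S=1)$ | either target | almost every model |

**A real-world example.** Let $A$ be the tobacco tax, $X$ smoking, $M$ tar deposits and $Y$ lung damage. Smoking and lung damage share a latent cause, and people enter a hospital study because of lung damage:

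$$A\to X\to M\to Y\to S,\qquad X\leftrightarrow Y. \tag{1}$$

Neither $P_X(Y)$ nor $P_X(Y\mid S=1)$ is identifiable in the worst case. However, $A$ and $M$ are independent given $X$ in the population, and selection on $Y$ breaks this independence. Our results show that, for almost every population and every positive continuous selection probability, the hospital data determine all of $P(V)$ and both effects. If $A$ is not recorded, both effects are unidentifiable on an open set of models.

The paper makes three contributions.

- It defines the core of a causal graph and shows that, generically, all ambiguity caused by selection is confined to it (Proposition 1).
- It characterizes generic identifiability of both targets under arbitrary latent confounding among the observed variables (Theorems 1 and 2).
- It gives a sound and complete polynomial-time algorithm (Theorem 3).

## 2 Preliminaries

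Let $G$ be an acyclic directed mixed graph on $V$, with $n=|V|$. Bidirected edges represent latent common causes. The graph $G^S$ has an additional binary vertex $S$ with parent set $T\subseteq V$ and no other edges. This is the selection model of Abouei et al. (2024a). With $s(T)=P(S=1\mid T)$, we have $P(V\mid S=1)\propto P(V)s(T)$.

For $U\subseteq V$, the *family* of $U$ is $F(U)=U\cup\mathrm{Pa}(U)$. A *head* of $U$ is a vertex of $U$ with no child in $U$. A nonempty set is *connected* if its bidirected edges connect it. The *components* of $U$ are its maximal connected subsets, usually called c-components.

The symbol $\sum_v$ denotes integration over $v$. A function $f$ is *centered in $v$* if $\sum_v f=0$.

For a structural causal model with graph $G^S$, let $Q[U]$ be the density of $U$ under intervention on $V\setminus U$, with $Q[\varnothing]=1$. We use three facts from Tian and Pearl (2003).

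- **(Q1)** $Q[U]$ is a function of $F(U)$, and it is the product of $Q[B]$ over the components $B$ of $U$.
- **(Q2)** If $v$ is a head of $U$, then $\sum_v Q[U]=Q[U\setminus v]$.
- **(Q3)** If $B$ is a component of $U$, a fixed formula made of integrals, products and quotients computes $Q[B]$ from $Q[U]>0$.

Primes refer to a second model, and $R[U]=Q'[U]/Q[U]$.

## 3 The Generic s-ID Problem

We first describe the parameter space and define the problem. We then state the solution for fully observed graphs, the general solution, and the algorithm.

### 3.1 Modeling a Generic Population

Each observed variable takes values in $[0,1]$. We identify it with its sequence of binary digits, coded as $\pm1$. Continuity refers to the product topology on digits, so it covers ordinary continuous functions and dyadic step functions. A function is *finite* if it depends on finitely many digits.

A *character* $\chi$ is a finite product of distinct digits. Its *support* is the set of variables that contribute a digit, and $|\chi|$ is the sum of the positions of its digits. Fix $1<\rho<2$. Let $\mathcal A$ be the Banach algebra of Walsh series

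$$f=\sum_\chi \hat f(\chi)\chi,\qquad \|f\|=\sum_\chi|\hat f(\chi)|\rho^{|\chi|}<\infty .$$

It contains all finite functions, polynomials, and exponentials of polynomials. We will use that $\sum_\chi t^{|\chi|}=\prod_{i\ge1}(1+t^i)^n<\infty$ for $0<t<1$.

A model is *regular* if the following hold.

- Each observed variable has a conditional density, given its observed and latent parents, that is bounded below by a positive constant.
- All $Q[U]$ and $s$ belong to $\mathcal A$, and $0<s<1$.

The latent variables are unrestricted. For connected sets $C$, define *interactions* $\theta_C$ recursively by

$$Q[U]=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}\theta_C , \tag{2}$$

where $\mathcal C$ ranges over collections of pairwise disjoint connected subsets of $U$, including the empty collection. By (Q1), imposing (2) for connected $U$ gives it for all $U$. In a fully observed graph, $\theta_v=P(v\mid\mathrm{Pa}(v))-1$.

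Let $\Theta$ be the set of parameters $(\theta,\,s-\frac12)$ of regular models. By Lemma 1, $\Theta$ is an open neighborhood of the origin in a Banach space. The coordinates of this space are the coefficients of $s-\frac12$ and the coefficients $\hat\theta_C(\chi)$ for which the support of $\chi$ lies in $F(C)$ and contains the heads of $C$.

We also use an analogue of Lebesgue measure. Fix $c>0$ and $0<\sigma<1/\rho$. Draw all coordinates independently, each uniformly from $[-c\sigma^{|\chi|},c\sigma^{|\chi|}]$, and restrict this measure to $\Theta$. Our criteria do not depend on $\rho$, $\sigma$ or $c$.

### 3.2 Problem Formulation: Definition of Generic Identifiability

**Definition 1.** A *competitor* of a model is any model with graph $G^S$ that has the same $P(V\mid S=1)$ and whose $Q'[U]$ and $s'$ are positive and continuous. An effect is *identifiable at* a parameter if every competitor gives the same effect. It is *generically identifiable* if it is identifiable on a residual subset of $\Theta$, that is, on a countable intersection of dense open sets.

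Competitors need not be generic or regular. Throughout, $X$ and $Y$ are disjoint subsets of $V$.

### 3.3 Conditions for Generic Identifiability: Fully Observed Case

Suppose $G$ has no bidirected edges. Its *core* is the largest set $W\subseteq V$ in which every vertex $v$ satisfies two conditions:

1. $v$ has a child in $W\cup\{S\}$;
2. $\mathrm{Pa}(v)\subseteq T$, or $\mathrm{Pa}(v)\subseteq F(w)$ for some $w\in\mathrm{Pa}(v)\cap W$.

Both conditions are preserved under unions, so a largest set exists.

**Theorem 1.** Let $G$ be fully observed, with core $W$.

(a) $P_X(Y)$ is generically identifiable if and only if every directed path from $W$ to $Y$, including paths of length zero, meets $X$.

(b) Let $X_1=X\cap W$ and $X_2=X\setminus W$. Then $P_X(Y\mid S=1)$ is generically identifiable if and only if $X_1=\varnothing$, or $X_2\cup\{S\}$ d-separates $X_1$ from $Y$ in $G^S$ after deleting the edges out of $X_1$ and into $X_2$.

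Part (b) is the criterion of Abouei et al. (2024a, Theorem 2) with the ancestors of $S$ replaced by the core. The core can be much smaller. One of their examples of non-identifiability (Figure 4, right) has the form

$$Z\to X\to Y\to M\to S,\qquad Z\to M.$$

The parents of $M$ are not adjacent, so the core is empty. Every effect in this graph is therefore generically identifiable.

### 3.4 Conditions for Generic Identifiability: General Case

A connected set $C$ *carries* a set $K$ if $K\subseteq F(C)$ and $K$ contains all heads of $C$. We say that $K$ is *carried in $U$* if some connected $C\subseteq U$ carries it. A *face* of $U$ is a nonempty subset of the family of a component of $U$. Informally, carried sets have parameters of their own, and uncarried faces correspond to constraints.

A set is *obtainable* if it results from $V$ by repeatedly deleting a head of a component. For an obtainable set $W$, a *$W$-component* is a component of an obtainable set that contains $W$. If $E$ is a $W$-component, $O(E)$ denotes its heads outside $W$.

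**Definition 2.** An obtainable set $W$ is *absorbing* if:

- **(A0)** every vertex of $W\setminus T$ has a child in $W$;
- **(A1)** every face of $W$ that is not contained in $T$ is carried in $W$;
- **(A2)** for every $W$-component $E\not\subseteq W$, every $K$ with $O(E)\subseteq K\subseteq F(E)$ is carried in $E$.

Two models are *$W$-linked* if

$$R[W]\text{ is a function of }T,\qquad R[E]=R[E\cap W]\ \text{ for every $W$-component }E. \tag{3}$$

Linked models satisfy $R[V]=R[W]$. They therefore produce the same data when $s'\propto s/R[W]$. Generically, there is no other ambiguity.

**Proposition 1.** There is a largest absorbing set $W$, called the *core*. There is also a residual set of parameters, of full measure and defined without reference to $s$, at which every competitor is $W$-linked to the true model.

Let $G^S-X$ be the graph with $X$ deleted. In this graph, let $D_Y$ be the set of ancestors of $Y$, and let $D_{YS}$ be the set of ancestors of $Y\cup\{S\}$ other than $S$. Both sets include $Y$.

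**Theorem 2.** Let $W$ be the core.

(a) $P_X(Y)$ is generically identifiable if and only if every component of $D_Y$ is a $W$-component and $D_Y\cap W=\varnothing$.

(b) If $G^S-X$ has no collider-free path between $Y$ and $S$, then $P_X(Y\mid S=1)=P_X(Y)$ and (a) applies. Otherwise, $P_X(Y\mid S=1)$ is generically identifiable if and only if every component of $D_{YS}$ is a $W$-component and no vertex of $D_{YS}$ is a parent of a vertex of $W\setminus D_{YS}$.

When the relevant condition holds, the effect is identifiable on the full-measure set of Proposition 1. When it fails, the effect is unidentifiable on an open set of positive measure.

*Sketch of proof. Sufficiency.* Suppose $R[U]$ does not depend on a variable $k$. Then the true model and its competitor respond in the same way to small changes of $k$. In a generic model these responses cover every direction that the graph permits. The competitor must satisfy the graph's constraints in all these directions, and an uncarried face containing $k$ then forces the two models to share a conditional distribution. Repeating this argument removes vertices until only the core remains.

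*Necessity.* We construct one linked pair with different effects. Conditions (A1) and (A2) provide a free parameter for each equation in (3), so the implicit function theorem extends the pair to an open set. Complete proofs are in Appendices B and C. ∎

**Corollary 1.** The population distribution $P(V)$ is generically identifiable from $P(V\mid S=1)$ if and only if the core is empty.

This is Theorem 2(a) with $X=\varnothing$ and $Y=V$.

### 3.5 A Sound and Complete Algorithm

For sets $U$ and $K$, let $U_K$ be the union of the components of $U$ whose families contain $K$. Suppose $K$ is maximal, under inclusion, among the faces of $U$ not carried in $U$. A *pivot* for $K$ in $U$ is a head of $U_K$ outside $K$. A pivot exists by Lemma 3.

**Algorithm 1.**

1. Set $W\leftarrow V$.
2. Apply the following rules, in any order, until none applies.
   - **Rule 0.** If $W$ has a head outside $T$, delete it.
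   - **Rule 1.** If a set $K$ violates (A1), enlarge it to a maximal uncarried face of $W$. Delete from $W$ a pivot for that face in $W$.
   - **Rule 2.** If a pair $(E,K)$ violates (A2), enlarge $K$ to a maximal uncarried face of $E$. Delete from $W$ a pivot for that face in $E$.
3. Return whether the condition of Theorem 2 holds for $W$.

**Theorem 3.** Step 2 computes the core. Algorithm 1 decides generic identifiability of either target and can be implemented in time polynomial in $n$.

In graph (1), the set $\{A,X,M\}$ is a maximal uncarried face, with pivot $Y$. After $Y$ is deleted, Rule 0 deletes everything else. Without $A$, every face is carried and the core is $\{X,M,Y\}$. Appendix A gives an example that uses Rule 2.

## 4 Related Work

### Causal Inference in Population

Worst-case recovery from selection bias was developed by Bareinboim, Tian and Pearl (2014), Bareinboim and Tian (2015), and Correa, Tian and Bareinboim (2019). Qiu et al. (2026) obtain identification from assumptions on the class of distributions. Kivva, Novik and Kiyavash (2026) show, in a data fusion problem, that solving equations can identify quantities that the do-calculus cannot. Our identification arguments also rest on uniqueness of solutions rather than on do-calculus derivations.

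### Causal Inference in a Sub-Population

The criterion of Abouei et al. (2024a) is complete for the worst case without latent variables. The algorithm of Abouei et al. (2024b) is sound with latent variables, and it also allows latent parents of $S$, which we do not. Chen and Mooij (2026) give a complete algorithm for identification in all models represented by a partial ancestral graph.

### Generic Identification

The closest work is that of Evans and Didelez (2015), to whom the idea of undoing selection generically through independence constraints is due. They treat discrete variables, where the answer depends on the numbers of states. D'Haultfœuille (2010) corrects selection through an instrument and a completeness condition, and Andrews (2017) shows that such conditions hold generically. Richness, defined in Appendix B, plays a similar role here. Boeken, Forré and Mooij (2024) use topological genericity to study faithfulness. We know of no earlier necessary and sufficient graphical condition for generic nonparametric identification under selection, even in fully observed graphs.

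Carried sets adapt the head-and-tail parametrizations of Evans and Richardson (2019) and the parametrizing sets of Hu and Evans (2020). The perturbation along a spanning tree in Lemma 1 follows an idea of Evans (2018).

## 5 Conclusion and Future Work

For continuous variables and selection on observed variables, the core determines which causal effects a biased sample identifies in almost every model. This holds for both targets and under arbitrary latent confounding.

Three questions remain. The first is to allow latent parents of $S$. The second is to find the corresponding criterion for fixed finite state spaces. The third is estimation. Our proof uses arbitrarily fine features of the distribution and gives no convergence rate. As with nonparametric instrumental variables, rates will require quantitative assumptions.

## Appendix A: Additional Example

Let $Z$ be the size of a firm, $X$ its leverage and $Y$ its return. Let $N$ be a supplier's return, which shares a latent sector shock with $Y$. A database retains firms according to size and return:

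$$Z\to X\to Y,\qquad Y\leftrightarrow N,\qquad Z\to S\leftarrow Y.$$

Rule 0 deletes $N$. The $W$-component $E=\{N,Y\}$ then has the uncarried face $\{N,X\}$, so Rule 2 deletes $Y$. Rule 0 deletes $X$, and the core is $\{Z\}$.

By Theorem 2, the population distributions of size and of return are not generically identifiable. Both effects of leverage on return are. The variable that makes this possible, $N$, is an ancestor of neither $Y$ nor $S$.

## Appendix B: Preliminary Lemmas

We often use the following observation: if $C\subseteq U$ and a head of $U$ lies in $F(C)$, then it lies in $C$.

### B.1 The Parameter Space

**Lemma 1.** Each $\theta_C$ is a function of $F(C)$ centered in every head of $C$. In the Banach space of tuples from $\mathcal A$ with this property, together with a function of $T$, the set $\Theta$ is open and contains the origin.

*Proof.* We argue by induction on $|C|$. Equation (2) shows that $\theta_C$ is a function of $F(C)$. Integrate (2), for $U=C$, over a head $v$. Collections that cover $v$ by a proper subset of $C$ contribute zero. Collections that do not cover $v$ sum to $Q[C\setminus v]$. By (Q2), $\sum_v\theta_C=0$.

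Independent uniform variables with $s=\frac12$ give the origin. Small changes of $s$ preserve regularity, so it remains to realize $\theta+\eta$ for small $\eta$. Index the nonzero coefficients of $\eta$ by $p=(C,\chi)$, with values $\lambda_p$.

Factor $\chi=\prod_{v\in C}a_{p,v}$, where $a_{p,v}$ is a character on $F(v)$ whose support contains $v$. To do this, let $\chi_v$ be the part of $\chi$ belonging to $v$.

- If $v$ is a head of $C$, assign $\chi_v$ to $v$.
- If $v\in C$ is not a head, assign a digit $\xi$ of $v$ to $v$, and assign $\xi\chi_v$ to a child in $C$.
- If $v\in F(C)\setminus C$, assign $\chi_v$ to a child in $C$.

Choose a bidirected spanning tree of $C$, and place a new independent fair latent sign $u_{p,e}$ on each of its edges. For each $v\in C$, add to the conditional density of $v$ the term

$$\pm|\lambda_p|^{1/|C|}\,a_{p,v}\prod_{e\ni v}u_{p,e},$$

choosing the signs so that their product is the sign of $\lambda_p$.

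These terms are centered in $v$. Since $|\lambda_p|\le\|\eta\|\rho^{-|\chi|}$, their absolute values sum to $O(\|\eta\|^{1/n})$. For small $\eta$, the results are densities bounded below.

Expand the product of the new densities over $U$, and average over the new signs. A term survives only if every index $p$ appearing in it appears at all vertices of its tree. The new $Q[U]$ is therefore

$$\sum_{\mathcal C}Q\Big[U\setminus\bigcup\mathcal C\Big]\prod_{C\in\mathcal C}\eta_C ,$$

which is (2) evaluated at $\theta+\eta$. ∎

Let $k\in K\subseteq V$. A *probe* for $(K,k)$ is a sequence of pairs $(\xi,\varepsilon)$ with $0<\varepsilon\to0$. Here $\xi$ is a product of one digit from each variable of $K$, and all these digit positions tend to infinity. Let $\tau$ flip the digit of $k$ that occurs in $\xi$, and put

$$\delta q=\frac{q-\tau q}{2\varepsilon}.$$

We write $f\approx g$ if $f-g\to0$ uniformly along the probe.

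A *$K$-direction* is a tuple of continuous functions $\eta_C$ on $F(C)$, where $\eta_C$ is zero unless $K\subseteq F(C)$ and is centered in the heads of $C$ outside $K$. We call $\theta$ *rich* if, for every $K$, $k$ and $K$-direction $\eta$, some probe satisfies $\delta\theta_C\approx\xi\eta_C$ for all $C$. By (2), such a probe gives

$$\delta Q[U]\approx\xi\sum_{C\subseteq U}\eta_C\,Q[U\setminus C]. \tag{4}$$

**Lemma 2.** The rich parameters form a residual set of full measure.

*Proof.* Finite $K$-directions with rational coefficients are countable and uniformly dense. Fix one, and fix an integer $N$ larger than all its digit positions. It suffices to show that the following property holds on a dense open set of full measure: for some $\xi$ with positions above $N$ and some $\varepsilon<1/N$, we have $\sup|\delta\theta_C-\xi\eta_C|<1/N$ for all $C$.

The property is open. It is dense because finite $\theta$ are dense, and $\theta+\varepsilon\xi\eta$ has the property when $\xi$ uses new digits and $\varepsilon$ is small.

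For the measure statement, let $\eta'$ be $\eta$ multiplied by digit $N+1$ of every variable in $K\setminus k$. Choose $t>0$ so that the coefficients of $t\eta'$ at each $\chi$ have absolute value less than $c\sigma^{|\chi|}$. Then choose $N'>N$ so that the sum of $c\sigma^{|\chi|}$, over characters using a position above $N'$, is less than $t/(2N)$.

For large $m>N'$, use digit $m$ of $k$, denoted $\xi_m$, and take $\varepsilon=t\sigma^m$. The property holds if $\hat\theta_C(\xi_m\chi)/(t\sigma^m)$ is sufficiently close to $\hat\eta'_C(\chi)$ for the finitely many $\chi$ with positions at most $N'$. These events are independent for different $m$ and have the same positive probability. Almost surely, infinitely many occur. ∎

### B.2 Graphical Lemmas

The *descent* for a nonempty set $K$ starts from $U$ and repeats two steps. First, replace $U$ by $U_K$. Second, delete a head of $U$ outside $K$, stopping if there is none.

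**Lemma 3.**

(a) The descent ends at a nonempty set if and only if $K$ is carried in $U$. In particular, every maximal uncarried face has a pivot.

(b) If $K\subseteq K'$ and $K'\ne\varnothing$ is not carried in $U$, then $K\cup\{a,u\}$ is not carried in $U$ for some $a,u\in K'$.

*Proof.* (a) A carrier of $K$ survives both steps. Conversely, suppose the descent ends at a nonempty set. All its heads lie in $K$, so each of its components contains all of them. It is therefore connected, and it carries $K$.

(b) Let $a$ be the last element of $K'$ in a topological order. Every carrier of $K\cup\{a,u\}$ contains $a$, since otherwise $a$ would precede one of its heads. If all these sets were carried, the union of their carriers would be connected and would carry $K'$. ∎

Fix an obtainable set $W$. For $Z\subseteq V$, *pruning to $Z$* means starting from $V$ and deleting heads of components outside $W\cup Z$ for as long as possible. Every resulting component $E$ is a $W$-component with $O(E)\subseteq Z$.

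**Lemma 4.**

(a) If $E\not\subseteq W$ is a $W$-component, then $O(E)\neq\varnothing$, and every $W$-component containing $O(E)$ contains $E$. So does every obtainable set containing $W\cup O(E)$.

(b) If (A2) holds whenever $|O(E)|\le2$, then it holds in general.

*Proof.* (a) Consider a sequence of deletions that avoids $W$. The first vertex of $E$ that it deletes is a head of $E$, and hence lies in $O(E)$. This proves the containments. Applied to a sequence leading to $W$, it shows that $O(E)\ne\varnothing$.

(b) Let $O(E)\subseteq K\subseteq F(E)$. For $b\in E\setminus W$, let $E_b$ be the component of $b$ after pruning to $b$. By (a), $O(E_b)=\{b\}$ and $E_b\subseteq E$. Moreover, $b'\in E_b\setminus W$ implies $E_{b'}\subseteq E_b$.

The sets $E_b$ cover $E$, because each component of $W$ inside $E$ has a bidirected edge to some such $b$. Let $Z$ consist of those $b$ for which $E_b$ is maximal.

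Take $b,b'\in Z$, possibly equal, with $E_b\cup E_{b'}$ connected. After pruning to $\{b,b'\}$, this union lies in one component $E_{bb'}\subseteq E$, with $E_{bb}=E_b$. Both $b$ and $b'$ are heads of $E_{bb'}$. Indeed, if only $b'$ were, (a) would give $E_b\subseteq E_{b'}$ and hence $b=b'$.

By hypothesis, some $C_{bb'}\subseteq E_{bb'}$ carries $(K\cup Z)\cap F(E_{bb'})$. It contains $b$ and $b'$. The union $C$ of all these carriers is therefore connected. Its family contains $K$, and its heads lie in $K\cup Z$.

Finally, a vertex $b\in Z\setminus K$ is not a head of $E$. It thus has a child in some $E_{b'}$ with $b'\in Z\setminus b$. Maximality gives $b\notin E_{b'}$, so $b$ is a parent of a vertex of $C_{b'b'}$. Hence $b$ is not a head of $C$, and $C$ carries $K$. ∎

### B.3 Competitors of a Rich Model

**Lemma 5.** Let $B$ be connected, and let $L\subseteq F(B)$ contain a head $v$ of $B$. Suppose every set between $L$ and $F(B)$ is carried in $B$. Then every continuous function $\psi$ on $F(B)$ has the form

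$$\psi=\sum_{C\subseteq B}\eta_C\,Q[B\setminus C]$$

for an $L$-direction $\eta$. If $\psi$ is centered in a head $u\in L$ of $B$, all $\eta_C$ can be taken centered in $u$.

*Proof.* The second assertion follows from the first. Every $C$ with $\eta_C\ne0$ contains $u$, so $Q[B\setminus C]$ does not depend on $u$. We may therefore subtract from each $\eta_C$ its integral over $u$.

We prove the first assertion by induction on $|F(B)\setminus L|$. If all heads of $B$ lie in $L$, take $\eta_B=\psi$.

Otherwise, let $u\notin L$ be a head, and let $B'$ be the component of $v$ in $B\setminus u$. A carrier of a set between $L$ and $F(B)\setminus u$ contains $v$ and avoids $u$, so it lies in $B'$. Thus $F(B')=F(B)\setminus u$, and the hypothesis holds for $(B',L)$. By induction,

$$\frac{\sum_u\psi}{Q[B\setminus(B'\cup u)]}=\sum_{C\subseteq B'}\eta_C\,Q[B'\setminus C].$$

By (Q1) and (Q2), the remainder $\psi-\sum_{C\subseteq B'}\eta_CQ[B\setminus C]$ is centered in $u$. Apply the induction hypothesis for $(B,L\cup u)$ to this remainder, with all terms centered in $u$. Those terms also form an $L$-direction. ∎

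**Lemma 6.** Let $\theta$ be rich, and consider a competitor. Let $K$ be a maximal uncarried face of $U$, let $v$ be a pivot, and let $B$ be the component of $v$ in $U$. If $R[U]$ does not depend on some $k\in K$, then $R[B]$ does not depend on $v$.

*Proof.* By maximality, every set between $K\cup v$ and $F(B)$ is carried in $U$. Its carrier lies in $U_K$ and contains the head $v$ of $U_K$, so it lies in $B$.

Apply Lemma 5 with $L=K\cup v$ to

$$\psi=R[B]-\sum_vR[B],$$

taking all terms centered in $v$. This gives a $K$-direction supported on subsets of $B$. Choose a probe for it by richness.

Say that a positive continuous function $q$ has *score* $f$ if $f$ is continuous and $\delta q\approx\xi fq$. By (4), $Q[U]$ has score $f=\psi/Q[B]$. Since $R[U]$ is invariant under $\tau$, the competitor's $Q'[U]$ has the same score.

Scores obey three rules.

1. They add under products and subtract under quotients.
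2. If $q$ has score $f$, then $\sum_uq$ has score $\sum_u(qf)/\sum_uq$ when $u\notin K$. When $u\in K$ it has score zero, since continuity gives $\sum_u\xi qf\approx0$.
3. If $q$ does not depend on some $a\in K$, its only possible score is zero. Indeed, flipping the digit of $a$ in $\xi$ preserves $\delta q$ and asymptotically negates $\xi fq$.

By (Q3) and the first two rules, whenever $Q'[U']$ has a score, so does each of its component factors. By the third rule, $Q'[U'_K]$ has the same score as $Q'[U']$.

Now run the descent for $K$, deleting $v$ first. After this deletion, the score is

$$f_1=\frac{\sum_vQ'[B]\,\psi/Q[B]}{Q'[B\setminus v]}=\frac{\sum_v\psi^2}{Q'[B\setminus v]}\ \ge 0 .$$

Each later step either preserves the score or averages it with positive weights. If $f_1$ were not identically zero, the final score would not be either. But the descent ends at the empty set by Lemma 3, and $Q'[\varnothing]=1$ can only have score zero. Hence $\psi=0$. ∎

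**Lemma 7.** Let $V=U_0\supset U_1\supset\dots\supset U_r=W$, where each step deletes a head of a component. If $R[U_j]=R[W]$ for all $j$, then $R[E]=R[E\cap W]$ for every $W$-component $E$.

*Proof.* Call $U\supseteq W$ *tight* if $R[U\cap U_j]=R[W]$ for all $j$. By hypothesis, $V$ is tight.

If $U$ is tight, then $R[E]=R[E\cap W]$ for every component $E$ of every $U\cap U_j$. This is clear for $j=r$, and we use downward induction on $j$. At most one component of $U\cap U_j$ is not a component of $U\cap U_{j+1}$. The identity for that component follows by dividing $R[U\cap U_j]=R[W]$ by the identities for the others.

Now let $u\notin W$ be a head of a component of $U$. In each $U\cap U_j$ containing $u$, it is a head of its component $E$. Thus $R[E]=R[E\cap W]$ does not depend on $u$, and (Q2) gives $R[E\setminus u]=R[E]$. So $U\setminus u$ is tight. It follows that every obtainable set containing $W$ is tight. ∎

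### B.4 Stability of Linked Pairs

**Lemma 8.** Let $W$ be absorbing, and let $\theta,\theta'$ be $W$-linked and sufficiently close to zero. Then every $\tilde\theta$ near $\theta$ is $W$-linked to some $\tilde\theta'$, with $\tilde\theta'\to\theta'$ as $\tilde\theta\to\theta$.

*Proof.* Let $\pi_K$ be the projection of $\mathcal A$ onto the closed span $\mathcal A_K$ of the characters with support exactly $K$. For the pair $(\tilde\theta,\tilde\theta')$, put

$$\Delta_E=Q'[E]-Q[E]\,R[E\cap W],$$

and consider the equations

$$\pi_K\log R[W]=0\quad\text{for each $K$ in (A1)},\qquad \pi_K\Delta_E=0\quad\text{for each $(E,K)$ in (A2)}. \tag{5}$$

Linked pairs satisfy (5). We check the converse. By (Q1), the nonconstant characters in $\log R[W]$ are supported on faces of $W$. The first equations therefore make it a function of $T$.

Next we show $\Delta_E=0$ by induction on $|E|$. This is trivial if $E\subseteq W$. For $u\in O(E)$, the components of $E\setminus u$ are $W$-components, and $R[E\cap W]$ does not depend on $u$. The induction hypothesis gives $\sum_u\Delta_E=0$. Thus every character in $\Delta_E$ has support between $O(E)$ and $F(E)$, and (5) gives $\Delta_E=0$.

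We now assign one unknown in $\mathcal A_K$ to each equation. For $K$ in (A1), add $\eta_K$ to $\theta'_C$, where $C\subseteq W$ is a chosen carrier of $K$. For $(E,K)$ in (A2), add $\eta_{E,K}$ to $\theta'_C$, where $C\subseteq E$ is a chosen carrier. This last carrier contains $O(E)$. Call the result $\tilde\theta'$.

The equations are smooth near zero because $\mathcal A$ is a Banach algebra. To first order at zero, $Q[U]=1+\sum_{C\subseteq U}\theta_C$. Hence the derivative of the equation for $K$, with respect to the unknowns, is $\eta_K$. The derivative of the equation for $(E,K)$ is $\eta_{E,K}$ plus some terms $\eta_{E',K}$ with $E'\ne E$ and $O(E')\subseteq E$. By Lemma 4(a), these have $E'\subsetneq E$.

The derivative at zero is thus triangular with identity diagonal, so it is invertible. It remains invertible at any $(\theta,\theta')$ close enough to zero. The implicit function theorem at that solution gives $\tilde\theta'$, and Lemma 1 realizes it by a regular model. ∎

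## Appendix C: Proofs of Main Results

We use one construction twice. Let $x_0\to x_1\to\dots\to x_r$ be a directed path with $x_1,\dots,x_r\in W$ and $x_r\in T$. If $W$ is absorbing, (A0) gives such a path from every vertex of $W$, possibly with $r=0$. For small $\lambda>0$, put $\mu_i=\lambda^{r+1-i}$ and $\mu=\mu_0$.

Take two models whose conditional densities are finite functions, and a digit $\zeta_0$ of $x_0$. To *attach a tail*, choose an unused digit $\zeta_i$ of each $x_i$ with $i\ge1$. Multiply the conditional density of $x_i$, in the first and second model respectively, by

$$1+\lambda\zeta_{i-1}\zeta_i\qquad\text{and}\qquad(1+\lambda\zeta_{i-1}\zeta_i)\,\frac{1+\mu_i\zeta_i}{1+\mu_{i-1}\zeta_{i-1}} . \tag{6}$$

Both factors average to one over $\zeta_i$. Each $R[U]$ gains the fraction in (6) for every $x_i\in U$ with $i\ge1$. The identities $R[E]=R[E\cap W]$ are therefore preserved, and $R[W]$ is multiplied by $(1+\lambda\zeta_r)/(1+\mu\zeta_0)$. In particular, if $R[W]$ was $1+\mu\zeta_0$, it becomes a function of $T$.

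### C.1 Proof of Proposition 1

Let $\theta$ be rich, and consider a competitor. Equality of the data gives $R[V]\propto s/s'$, a function of $T$. We show that $R[W]=R[V]$ throughout Step 2 of Algorithm 1.

By (Q2), it suffices to show that each deleted vertex $v$ is a head of its component $B$ in $W$, and that $R[B]$ does not depend on $v$.

- **Rule 0.** Neither $R[W]$ nor $R[W\setminus B]$ depends on $v$.
- **Rule 1.** Apply Lemma 6 with $U=W$ and $k\in K\setminus T$.
- **Rule 2.** By Lemma 7, $R[E]=R[E\cap W]$, which does not depend on any $k\in O(E)\subseteq K$. The pivot $v$ is a head of $E$ outside $O(E)$, so it lies in $W$ and is a head of $B\subseteq E$. Lemma 6 with $U=E$ shows that $R[E\cap W]$ does not depend on $v$. Its only component factor that could involve $v$ is $R[B]$.

The final set $W$ is absorbing. By Lemma 7, every competitor of a rich model is $W$-linked to it. Lemma 2 shows that rich parameters are residual and have full measure.

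It remains to show that $W$ contains every absorbing set $W^*$. Suppose not. Let $v$ be the first vertex of $W^*$ that the algorithm deletes, and let $B$ be its component at that time.

Take $\theta=0$, and let $\theta'$ have the single interaction $\theta'_v=\mu\zeta_0$. Attach a tail from $v$ inside $W^*$. The resulting pair is $W^*$-linked. Since $v$ has no child in $B$, the ratio $R[B]$ depends on $\zeta_0$.

By Lemma 8, an open set of models has competitors for which $R[B]$ depends on $v$. This set contains a rich model, contradicting the first part of the proof. ∎

### C.2 Proof of Theorem 2

If $G^S-X$ has no collider-free path between $Y$ and $S$, they are independent under intervention on $X$. This gives the first assertion of (b). We treat (a) with $D=D_Y$, and the remaining case of (b) with $D=D_{YS}$. In these two cases, respectively,

$$P_X(Y)=\sum_{D\setminus Y}Q[D],\qquad P_X(Y\mid S=1)\propto\sum_{D\setminus Y}Q[D]\,s .$$

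**Sufficiency.** Let $\theta$ be rich. By Proposition 1, every competitor satisfies $R[D]=R[D\cap W]$. In (a), this ratio is one.

In (b), each component of $W$ is contained in $D$ or disjoint from it. Therefore

$$\frac{Q'[D]\,s'}{Q[D]\,s}\ \propto\ \frac{R[D\cap W]}{R[W]}=\frac1{R[W\setminus D]} .$$

The right side depends on no variable of $D$, so it cancels on normalization.

**Necessity.** Suppose the condition fails. All models below use a fixed finite set of digits and tend to the origin as $\lambda\to0$. Interactions that are not listed are zero. Initially, $s=\frac12$ and $s'\propto1/R[W]$. The *law of $D$* means $Q[D]$ in (a) and the normalization of $Q[D]s$ in (b).

*Step 1: a linked pair whose laws of $D$ differ for some value of $X$.*

**Case 1: some component of $D$ is not a $W$-component.** We find intersecting connected sets $C\subseteq D$ and $C_1\not\subseteq D$, and a set $K$ carried by $C$, with two properties:

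- every $W$-component contains both $C$ and $C_1$, or neither;
- $C_1$ carries $K$, or it carries $K\cup v$ for some $v\in(C_1\cap W)\setminus(C\cup K)$.

If there is an edge $a\leftrightarrow v$ with $a\in D$ and $v\in W\setminus D$, take $C=K=\{a\}$ and $C_1=\{a,v\}$.

Otherwise, let $C$ be a component of $D$ that is not a $W$-component, and put $K=F(C)$. Let $E\supsetneq C$ be its component after pruning to $C$. Since there is no edge of the above kind, $E\not\subseteq W$. Also, $O(E)\subseteq C$.

If all heads of $E$ lie in $C$, take $C_1=E$. If not, choose a head $v$ of $E$ outside $C$. Then $v\in W\setminus K$, and (A2) gives a carrier $C_1\subseteq E$ of $K\cup v$. In both situations $C_1$ contains $O(E)$ and a vertex outside $C$, so $C_1\not\subseteq D$. The first property follows from Lemma 4(a).

Let $\chi$ be a character with support $K$. If $C_1$ carries $K$, set

$$\theta_{C_1}=\lambda\chi,\qquad\theta'_C=\lambda\chi .$$

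Then $R[E']=1$ for every $W$-component $E'$, whereas $R[D]=1+\lambda\chi$.

Otherwise, choose a digit $\zeta_0$ of $v$ and set

$$\theta_{C_1}=\lambda\chi\zeta_0,\qquad \theta'_v=\mu\zeta_0,\quad\theta'_C=\lambda\mu\chi,\quad\theta'_{C_1}=\lambda(1-\mu^2)\chi\zeta_0 .$$

If a $W$-component $E'$ contains both $C$ and $C_1$, then (2) gives $Q'[E']=(1+\mu\zeta_0)(1+\lambda\chi\zeta_0)$. Hence, for every $W$-component, $R[E']$ equals $1+\mu\zeta_0$ if $v\in E'$ and equals one otherwise. Attaching a tail from $v$ makes the pair linked.

The ratio $R[D]$ has the factor $1+\lambda\mu\chi$. Its other factors, and $R[W]$, involve only the digits $\zeta_i$. Since $\chi$ involves a variable of $D$, the laws of $D$ differ.

**Case 2: in (a), there is a vertex $a\in D\cap W$.** Take $\theta=0$ and $\theta'_a=\mu\zeta_0$, and attach a tail from $a$. The pair is linked. The mean of $\zeta_0$ is zero under $Q[D]$ and $\mu$ under $Q'[D]$.

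**Case 3: in (b), some $a\in D$ has a child $x_1\in W\setminus D$.** Take $\theta=0$. If $a\in W$, take $\theta'_a=\mu\zeta_0$. If $a\notin W$, take $\theta'=0$; in this situation (A1), applied to the face $\{a\}$, gives $a\in T$.

Attach a tail beginning with $a\to x_1$. In both situations the pair is linked. The ratio $R[D]/R[W]$ is the reciprocal of the product of the fractions in (6) over the $x_i\notin D$. Exactly one of these fractions involves $\zeta_0$, so the laws of $D$ differ.

*Step 2: transmitting the difference to $Y$.* For some value of $X$, a character $\chi=\prod_{v\in D}\chi_v$ has different means under the two laws of $D$.

Call the vertices of $Y$ *terminal*. In (b), also call the vertices of $T\cap D$ terminal. Every other vertex of $D$ chooses one child in $D$. Give each $v\in D$ an unused digit $\beta_v$, and multiply its conditional density in both models by

$$1+\lambda\,\beta_v\,\chi_v\prod_{u\text{ choosing }v}\beta_u .$$

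This changes no ratio $R[U]$. Given the old digits, the product of the terminal $\beta_v$ has mean $\lambda^{|D|}\chi$. In (a), this product is a function of $Y$, so the two effects differ.

In (b), write the product as $\beta_Y\beta_T$, with factors over $Y$ and $(T\cap D)\setminus Y$. There is a collider-free path inside $D$ from some $y\in Y$ to some $t\in T$, possibly of length zero. Give each of its vertices an unused digit $\gamma_v$, and make the following changes in both models.

- For each directed edge $u\to v$ of the path, multiply the density of $v$ by $1+\lambda\gamma_u\gamma_v$.
- If the path has a bidirected edge, place a new fair latent sign $\omega$ on it, and multiply the density of each endpoint $v$ by $1+\lambda\gamma_v\omega$.

Again no ratio changes. The new digits are fair and jointly independent of the earlier ones, and $\kappa=\mathbb E[\gamma_y\gamma_t]\ne0$. Finally, multiply both $s$ and $s'$ by $1+\lambda\beta_T\gamma_t$. In each model,

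$$\mathbb E_X[\beta_Y\gamma_y\mid S=1]=\kappa\,\lambda^{|D|+1}\,\mathbb E[\chi],$$

where the last mean is taken under that model's law of $D$ from Step 1. The two effects therefore differ.

*Step 3: an open set.* Fix $\lambda$ small enough for Lemma 8. Every $(\tilde\theta,\tilde s)$ near the first model has a linked partner $\tilde\theta'$. With $\tilde s'\propto\tilde s/R[W]$, this partner is a competitor. By continuity, the two effects still differ.

For small $\lambda$, the finitely many nonzero coordinates of the first model lie inside the intervals defining our measure. Since $\sum_\chi(\rho\sigma)^{|\chi|}<\infty$, every neighborhood of that model has positive measure. ∎

### C.3 Proof of Theorem 1

In a fully observed graph, every set is obtainable, every singleton is a $W$-component, and (A2) is automatic. Condition (A0) is condition 1 of Section 3.3.

Condition (A1), applied to $\mathrm{Pa}(v)$, gives condition 2. Conversely, assume condition 2, and let $K\subseteq F(v)$ with $v\in W$ and $K\not\subseteq T$. Either $v\in K$, in which case $K$ is carried, or $K\subseteq F(w)$ for an earlier $w\in W$. Induction along a topological order gives (A1). The two definitions of the core therefore agree, and (a) follows from Theorem 2(a).

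For (b), let $D=D_{YS}$ if $G^S-X$ has a collider-free path between $Y$ and $S$, and let $D=D_Y$ otherwise. We claim that the d-separation fails exactly when there is a directed path from some $a\in D$ into $X_1$ with no inner vertex in $X$.

An active path in the modified graph has no inner vertex in $X$, and its colliders are ancestors of $S$ in $G^S-X$. If it has a collider, the one nearest $Y$ shows that $D=D_{YS}$. In either situation, following the path backwards along its arrows from $X_1$ leads to a vertex of $D$. Conversely, a directed path from $a$ into $X_1$ extends to an active walk to $Y$, passing through $S$ if necessary. This proves the claim.

Take a shortest such directed path. By (A1), all parents of $W$ lie in $W\cup T$.

- If $D=D_{YS}$, its inner vertices avoid $D\supseteq T\setminus X$, so they lie in $W$. Thus $a$ is a parent of a vertex of $W\setminus D$.
- If $D=D_Y$, neither $a$ nor any inner vertex lies in $T$, since that would give a collider-free path between $Y$ and $S$. Thus $a\in W\cap D$.

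Conversely, consider a directed path through $W$ to $S$ that starts in $W\setminus D$ in the first case, or in $W\cap D$ in the second. It must meet $X$, and it first does so in $X_1$. The d-separation therefore fails exactly when the condition of Theorem 2 fails. ∎

### C.4 Proof of Theorem 3

Correctness follows from Sections C.1 and C.2. There are at most $n$ deletions, and Lemma 3(a) decides in polynomial time whether a set is carried.

By Lemma 3(b), it suffices to check (A1) on sets of at most three vertices. By Lemma 4, it suffices to check (A2) on the components obtained by pruning to at most two vertices. For each such component $E$, Lemma 3(b) reduces the check to sets of the form $O(E)\cup\{a,u\}$.

If an uncarried face $K$ is not maximal, apply Lemma 3(b) to $K\cup x$, where $x$ belongs to a larger uncarried face. This shows that adding at most three vertices yields a larger uncarried face. A maximal one can therefore be found in polynomial time.

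Finally, a connected set $C$ is a $W$-component exactly when it is a component after pruning to $C$. To see the nontrivial direction, suppose $C$ is a $W$-component, and let $E\supseteq C$ be its component after pruning. If $E\subseteq W$, then $E$ is a component of $W$, which $C$ must contain. Otherwise, $O(E)\subseteq C$, and Lemma 4(a) gives $E\subseteq C$. The remaining conditions of Theorem 2 are reachability tests. ∎
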